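# On a short proof of the contraction theorem for certain parabolic quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution quasi-variational inequalities are considered whose constraint set is a fixed convex set containing the origin, dilated by a Lipschitz functional with a positive lower bound. For uniformly monotone operators of exponent at most two that are homogeneous of order at least one, Hintermüller and Rautenberg showed that the solution map, assumed to be well defined, is contractive for small data. A direct proof is given, which uses three test functions and no stability estimate or auxiliary problem. The radius of the invariant ball in the original statement is corrected for monotonicity constants below one. One further computation gives the optimal Lipschitz constant for this class of problems.

**Mathematics Subject Classification:** 47J20, 49J40, 47H05

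**Keywords:** Quasi-variational inequality, gradient constraints, obstacle problem, contraction, uniqueness

## 1. Introduction

The abstract theory of variational inequalities (VIs) goes back to Lions and Stampacchia [5], and the description of the time derivative by a semigroup generator to Brézis [2]. In a quasi-variational inequality (QVI), a notion due to Bensoussan and Lions [1], the constraint set depends on the unknown. Solutions are then fixed points of the map that freezes the constraint and solves the resulting VI. When this map is a contraction, one obtains existence, uniqueness and a convergent iteration at once.

Hintermüller and Rautenberg established such a contraction property for constraint bounds of the form $\Gamma(u)\phi$, with $\Gamma$ a scalar functional. They treated elliptic problems in [3] and parabolic ones in [4, Theorem 3.2]. The parabolic proof changes the dilation of the constraint set by passing through two auxiliary VIs. The three resulting differences are controlled by a scaling identity, a stability result with respect to the operator, and a stability result with respect to the forcing term. The Hölder-type bounds obtained in this way are then converted into Lipschitz bounds.

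Rodrigues and Santos developed this method for concrete evolution problems in [6, Section 3.5] and obtained contraction results for thick flows in [8]. The shortest version of the argument known to us is theirs as well [7, Section 4]. It concerns a linear elliptic problem, and combines the scaling identity with a separately proved Lipschitz estimate in the forcing term.

In this paper we prove the nonlinear parabolic theorem of [4] with no preparatory result. The proof rests on two observations.

- The hypotheses leave no freedom in the exponents: the operator must be strongly monotone and homogeneous of order one.
- If the two constraint sets differ by a factor $\mu$, then testing the two VIs with each other's solutions, scaled by $\mu$ and $1/\mu$, produces the same vector in both inequalities. One use of monotonicity bounds that vector.

The idea of exploiting the dilation belongs to [3], [4]. For linear elliptic operators, our inequality (6) is what the scaling and stability steps of [7] give when they are merged. Rescaled solutions are also familiar test functions: in [6, Theorem 2] both are shrunk by a common factor, which gives a Hölder estimate for general bounds. Our contribution is the reduction of the whole theorem to this one inequality, together with the optimal constant that can be extracted from it.

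One point of [4, Theorem 3.2] needs a correction. The radius of the ball that is claimed to be invariant omits the monotonicity constant $c$. We prove the theorem as printed when $c\ge1$. For $c<1$ we prove the Lipschitz estimate as printed, show that the printed ball need not be invariant, and prove invariance with the radius divided by $c$.

Section 2 fixes the setting. Section 3 contains the theorem, its complete proof and the comparison with [4]. Section 4, on which that proof does not depend, identifies the best constant. Section 5 comments on the limits of the method.

### 1.1. Notation

All spaces are real. We write $|\cdot|$ for the norm of the state space $\mathscr V$, $|\cdot|_{\mathscr V'}$ for the dual norm, and $(\cdot,\cdot)$ for the duality pairing. The closed ball in $\mathscr V$ with center $0$ and radius $R$ is $\bar B_R$.

## 2. Problem formulation

The setting is that of [4]. Let $(V,H,V')$ be a Gelfand triple with $V\neq\{0\}$ separable and reflexive, and let $\mathrm I=(0,T)$. Put $\mathscr V=L^p(\mathrm I;V)$ and $\mathscr H=L^2(\mathrm I;H)$, where $2\le p<\infty$, and $p=2$ if $T=\infty$. The operator $\mathcal A:\mathscr V\to\mathscr V'$ is *uniformly monotone*: for some $c>0$ and $r>1$,

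$$(\mathcal A(u)-\mathcal A(v),u-v)\ge c|u-v|^r\qquad\text{for all }u,v\in\mathscr V.\tag{1}$$

Let $-L$ generate a $C_0$-semigroup $G(\tau)$ on $\mathscr V$, $\mathscr H$ and $\mathscr V'$ that is contractive on $\mathscr H$. The model case is $L=\mathrm d/\mathrm dt$ with zero initial value. On the linear space $\mathscr D:=\mathscr V\cap\mathscr D(L;\mathscr V')$, which contains $\mathscr D(L;\mathscr V)$, we have

$$(Lw,w)=\lim_{\tau\downarrow0}\frac1\tau\Big(|w|_{\mathscr H}^2-\langle G(\tau)w,w\rangle_{\mathscr H}\Big)\ge0.\tag{2}$$

The constraint bounds lie in $\mathscr E=L^\infty(\mathrm I;L^\infty(\Omega))^M$, where $\Omega$ is a bounded domain. The subset $\mathscr E_\nu$ consists of those whose last component is at least $\nu>0$ almost everywhere. We are given a set $\mathscr C\subset\mathscr V$ and maps $\Phi:\mathscr C\to\mathscr E_\nu$ and $\mathscr K:\mathscr E\to2^{\mathscr V}$. For each $x\in\mathscr C$, the set $\mathscr K(\Phi(x))$ is closed and convex and contains $0$.

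For $f\in\mathscr V'$ and $x\in\mathscr C$, consider the VI

$$u\in\mathscr D\cap\mathscr K(\Phi(x)):\qquad(Lu+\mathcal A(u)-f,v-u)\ge0\quad\forall v\in\mathscr K(\Phi(x)).\tag{3}$$

As in [4, Section 3], it is a standing hypothesis that (3) has a solution. The solution is unique by (1) and (2), and we denote it by $S(x)$. The QVI is the following fixed point problem.

**Problem (P).** Find $u\in\mathscr C$ such that $u=S(u)$.

### 2.1. Typical constraint sets

The main examples are the gradient constraint $\{v:|\nabla v|_{\mathbb R^N}\le\varphi\text{ a.e.}\}$ and the obstacle constraint $\{v:\varphi_1\le v\le\varphi_2\text{ a.e.}\}$ with $\varphi_1\le0\le\varphi_2$. In both cases, multiplying the bounds by $\alpha>0$ multiplies the set by $\alpha$.

## 3. Conditions for $x\mapsto S(x)$ to be contractive

**Theorem 3.1.** *In the setting of Section 2, suppose that*

(i) *$\mathcal A$ satisfies (1) with $1<r\le2$, and there is $\beta\ge1$ such that $\mathcal A(sv)=s^\beta\mathcal A(v)$ for all $s>0$ and $v\in\mathscr V$;*

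(ii) *$f\in\mathscr V'$;*

(iii) *$\mathscr K(\alpha\varphi)=\alpha\mathscr K(\varphi)$ for all $\alpha>0$ and $\varphi\in\mathscr E_\nu$;*

(iv) *$\Phi(x)=\Gamma(x)\phi$ with $\phi\in\mathscr E$ and $\Gamma:\mathscr C\to\mathbb R$, and on some ball $\bar B_R\subset\mathscr C$ the functional $\Gamma$ is bounded below by $\gamma>0$ and is Lipschitz with constant $L_\Gamma$.*

*Then, for all $x_1,x_2\in\bar B_R$,*

$$|S(x_1)|\le\frac{|f|_{\mathscr V'}}{c},\qquad|S(x_1)-S(x_2)|\le\frac{2L_\Gamma|f|_{\mathscr V'}}{c\,\gamma}\,|x_1-x_2|.$$

*In particular, $S$ maps $\bar B_R$ into itself if $R\ge|f|_{\mathscr V'}/c$. Its Lipschitz constant is $\mathcal O(L_\Gamma)$ and tends to zero with $f$.*

*Proof.* Homogeneity gives $\mathcal A(0)=0$. For $v\ne0$, inequality (1) applied to $sv$ and $0$ reads $s^{\beta+1-r}(\mathcal A(v),v)\ge c|v|^r$. Letting $s\downarrow0$ shows that $\beta+1\le r$, so $\beta=1$ and $r=2$. By (2), the operator $\mathcal B:=L+\mathcal A$ therefore satisfies

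$$(s\mathcal B(u)-\mathcal B(v),su-v)\ge c|su-v|^2\qquad\text{for all }u,v\in\mathscr D,\ s>0.\tag{4}$$

Put $u_i=S(x_i)$, $\mu=\Gamma(x_2)/\Gamma(x_1)$ and $w=\mu u_1-u_2$. Testing the VI for $u_1$ with $0$ gives

$$c|u_1|^2\le(\mathcal B(u_1),u_1)\le(f,u_1).\tag{5}$$

By (iii), $\mathscr K(\Phi(x_2))=\mu\mathscr K(\Phi(x_1))$. We may thus test the VI for $u_1$ with $u_2/\mu$ and the VI for $u_2$ with $\mu u_1$. This gives $(\mathcal B(u_1),w)\le(f,w)\le(\mathcal B(u_2),w)$, and hence, by (4),

$$c|w|^2\le(\mu\mathcal B(u_1)-\mathcal B(u_2),w)\le(\mu-1)(f,w).\tag{6}$$

So $|u_1|\le|f|_{\mathscr V'}/c$ and $|w|\le|\mu-1|\,|f|_{\mathscr V'}/c$. The claim follows because

$$u_1-u_2=w-(\mu-1)u_1\qquad\text{and}\qquad|\mu-1|\le\frac{L_\Gamma}{\gamma}|x_1-x_2|.\qquad\square$$

**Remark 1 (comparison with [4, Theorem 3.2]).** The hypotheses there include (i), (iii) and (iv), with the radius

$$R_0=|f|_{L^{r'}(\mathrm I;V')}^{1/(r-1)}.$$

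They require in addition that $\mathcal A$ be hemicontinuous and bounded, that $r\le p$, and that $f\in L^{r'}(\mathrm I;V')$. The statement formally admits $p<2$, but this case is empty, since the argument above forces $r=2$.

The space $L^{r'}(\mathrm I;V')$ embeds continuously into $\mathscr V'$. Theorem 3.1 with $R=R_0$ therefore gives the Lipschitz estimate of [4], with a constant that is $\mathcal O(L_\Gamma)$ and vanishes as $|f|_{L^{r'}(\mathrm I;V')}\to0$. The lower bound $\gamma$ does not degenerate in these limits: $\Phi(x)\in\mathscr E_\nu$ implies $\Gamma(x)\ge\nu/|\phi|_{\mathscr E}$ on the ball.

The remaining assertion of [4] is the invariance of $\bar B_{R_0}$. By Remark 2 below, the hypotheses of [4] force $p=2$, so $R_0=|f|_{\mathscr V'}$. The invariance thus follows from Theorem 3.1 when $c\ge1$. For each $c<1$ it can fail (Example 4.2), and the radius has to be $R_0/c$. This is also the a priori bound derived within the proof in [4].

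**Remark 2 (the exponent $p$).** If $\mathcal A$ is bounded on bounded sets and satisfies (1) with $r=2$, then $p=2$. This fact serves only to identify $R_0$ above, and it follows from the sign averaging familiar from the theory of cotype.

Take $e_1,\dots,e_n\in\mathscr V$ with disjoint supports in $\mathrm I$ and norms $n^{-1/p}$. For any signs $\varepsilon_i=\pm1$, the element $y=\sum_i\varepsilon_ie_i$ has norm one. Apply (1) to $y$ and $y-2\varepsilon_ie_i$, and take the mean $\mathbb E$ over all choices of signs. This gives $\mathbb E(\mathcal A(y),\varepsilon_ie_i)\ge cn^{-2/p}$. Summing over $i$, we obtain

$$cn^{1-2/p}\le\mathbb E(\mathcal A(y),y)\le\sup_{|v|=1}|\mathcal A(v)|_{\mathscr V'}<\infty$$

for every $n$, and so $p\le2$.

**Remark 3.** The proof uses only that $L$ is linear and nonnegative on a subspace $\mathscr D$. It therefore also covers the variant in [4, (4)], where $L=\partial_t$ on $\{v\in\mathscr V:\partial_tv\in\mathscr V',\ v(0)=0\}$. Although $\beta=1$, the operator need not be linear: $\mathcal A(v)=-\Delta v+\max(v,0)$ on $L^2(\mathrm I;H_0^1(\Omega))$ satisfies (i) with $c=1$.

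**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1, with $R\ge|f|_{\mathscr V'}/c$ and $2L_\Gamma|f|_{\mathscr V'}<c\gamma$. Then (P) has exactly one solution. The iterates $x_{n+1}=S(x_n)$ converge to it at least linearly, for every $x_0\in\bar B_R$.*

*Proof.* Banach's fixed point theorem applies on $\bar B_R$. Every solution of (P) satisfies (5) and hence lies in that ball. $\square$

## 4. The optimal constant

The factor $2$ in Theorem 3.1 comes from the triangle inequality in the last step. A parallelogram-type identity removes it, even when $\mathscr V$ is not a Hilbert space.

**Proposition 4.1.** *Under the hypotheses of Theorem 3.1,*

$$|S(x_1)-S(x_2)|\le\frac{L_\Gamma|f|_{\mathscr V'}}{c\,\gamma}\,|x_1-x_2|\qquad\text{for all }x_1,x_2\in\bar B_R.$$

*Consequently, the smallness condition in Corollary 3.2 can be weakened to $L_\Gamma|f|_{\mathscr V'}<c\gamma$.*

*Proof.* Keep the notation of the proof of Theorem 3.1, and label the two points so that $\lambda:=\mu-1\ge0$. Put $b=\mu\mathcal B(u_1)-\mathcal B(u_2)$ and $z=w+\lambda u_1=(1+2\lambda)u_1-u_2$. Add the inequalities (4) for the pair $u_1,u_2$ with $s=1$ and with $s=1+2\lambda$. Using (5), (6) and Young's inequality, we find

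$$\begin{aligned}c|u_1-u_2|^2+c|z|^2&\le(b-\lambda\mathcal B(u_1),w-\lambda u_1)+(b+\lambda\mathcal B(u_1),w+\lambda u_1)\\&=2(b,w)+2\lambda^2(\mathcal B(u_1),u_1)\\&\le2\lambda(f,z)\le c|z|^2+\frac{\lambda^2}{c}|f|_{\mathscr V'}^2.\end{aligned}$$

Hence $|u_1-u_2|\le\lambda|f|_{\mathscr V'}/c$, and $\lambda\le L_\Gamma|x_1-x_2|/\gamma$. $\square$

**Example 4.2.** Fix $c>0$ and $0<\gamma<\sigma<1$. Define $t_0$ by $1-e^{-ct_0}=\sigma$, and let $t_0<T<\infty$. Take $V=H=\mathbb R$, $p=2$ and $L=\mathrm d/\mathrm dt$ with zero initial value. Let $\mathcal A(v)=cv$, $f\equiv c$, $\mathscr C=\mathscr V$, $M=1$, $\phi\equiv1$, $\nu=\gamma$, and

$$\mathscr K(\varphi)=\{v:-|\varphi|_{\mathscr E}\le v\le|\varphi|_{\mathscr E}\text{ a.e.}\},\qquad\Gamma(v)=\max\Big(\gamma,\ \frac1{T-t_0}\int_{t_0}^Tv\,\mathrm dt\Big).$$

Then $L_\Gamma=(T-t_0)^{-1/2}$ and $|f|_{\mathscr V'}=c\sqrt T$.

If $\Gamma(x)=s$, the solution of (3) is

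$$u_s(t)=\min(1-e^{-ct},s).$$

Indeed, $u_s'+cu_s-f$ vanishes where $1-e^{-ct}<s$. Where $1-e^{-ct}>s$, it equals $c(s-1)<0$, while every admissible $v$ satisfies $v\le s=u_s$. All hypotheses of Theorem 3.1 and of [4, Theorem 3.2] thus hold. We draw two conclusions.

(a) *The constant in Proposition 4.1 is optimal.* For every $s\in[\gamma,\sigma]$ we have $u_s=s$ on $(t_0,T)$, so $\Gamma(u_s)=s$. Problem (P) therefore has a continuum of solutions, all of norm at most $|f|_{\mathscr V'}/c$. On the other hand,

$$\frac{L_\Gamma|f|_{\mathscr V'}}{c\,\gamma}=\frac1\gamma\sqrt{\frac{T}{T-t_0}},$$

which is arbitrarily close to $1$ if we first choose $\gamma$ near $1$ and then $T$ large. Hence the Lipschitz bound of Proposition 4.1 cannot be multiplied by any universal factor below $1$. Likewise, for no $q>1$ does $L_\Gamma|f|_{\mathscr V'}<q\,c\gamma$ imply uniqueness.

(b) *The radius must involve $c$.* Let $c<\gamma<1$. Every value of $S$ is at least $\gamma$ on $(t_0,T)$. For large $T$, its norm is therefore at least $\gamma\sqrt{T-t_0}>c\sqrt T=R_0$. So $S$ maps no point into $\bar B_{R_0}$.

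## 5. Discussion and further research

The proof shows where each structural assumption enters. The form $\Phi=\Gamma\phi$ makes any two constraint sets dilates of one another. Homogeneity of order one lets $\mathcal A$ scale in the same way as the time derivative.

The two extensions proposed in [4, Section 6] each lose one of these properties. Bounds of the form $\sum_i\Gamma_i(u)\phi_i$ no longer give dilates of a single set, and the $p$-Laplacian with $p>2$ is homogeneous of order $p-1$. The present argument settles neither case.
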